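\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\W{\mathcal{W}_2}
\def\PP{\mathcal{P}_2(\mathbb{R}^d)}
\def\HH{\mathbb{H}}
\def\MM{\mathbb{M}}

\title[A short proof of the McKean--Vlasov sensitivity formula]{A short proof of the sensitivity formula for McKean--Vlasov SDEs with respect to the initial distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the formula of de Feo, Federico, Gozzi \& Touzi for the worst case sensitivity of a functional of a McKean--Vlasov SDE under $2$-Wasserstein perturbations of the initial law. The difference of two solutions satisfies an exact linear equation, which we solve by a Neumann series. Passing to the limit in this series gives the Gateaux derivative of the solution, and passing to the limit in its adjoint gives the formula. We assume that the coefficients have bounded continuous first derivatives, and that the criterion has a continuous $L$-derivative of linear growth, locally uniformly in the measure. These conditions are implied by the original ones. A systemic risk model illustrates the result.
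\end{abstract}

\maketitle

\section{Introduction}

Distributionally robust optimization (DRO) measures model risk by the worst value of a criterion over a neighborhood of a reference probability measure. For Wasserstein neighborhoods, see Mohajerin Esfahani \& Kuhn \cite{EK} and Blanchet \& Murthy \cite{BM}. The derivative of this worst value at radius zero was computed by Bartl, Drapeau, Ob{\l}\'oj \& Wiesel \cite{BDOW}; see Bartl \& Wiesel \cite{BW} for the adapted distance and Sauldubois \cite{Sau} for higher order expansions.

This paper concerns a theorem of de Feo, Federico, Gozzi \& Touzi \cite[Theorem 3.8]{FFGT}. There, the uncertain measure is the law of the initial datum $\xi$ of a McKean--Vlasov diffusion $X^\xi$, and the criterion is a function $\phi$ of the law $\mu_T$ of $X^\xi_T$. For coefficients with bounded Lipschitz derivatives, and under growth and uniform continuity conditions on $\phi$ and its derivative, they show that the sensitivity equals
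\[
\big\|(D_\xi X^\xi_T)^*\,\partial_x\delta_\mu\phi(\mu_T,X^\xi_T)\big\|_{L^2},
\]
where $D_\xi X^\xi_T$ is the Gateaux derivative of $\xi\mapsto X^\xi_T$ in $L^2$. The difficulty is that a supremum over a ball requires an expansion which is uniform in the direction, whereas this map cannot be expected to be Fr\'echet differentiable \cite[Remark 4.4]{FFGT}. Their proof starts from the decoupled flow of Buckdahn, Li, Peng \& Rainer \cite{BLPR} and from the estimates of \cite{BLPR} for its derivatives in space and in measure. It assembles $D_\xi X^\xi_T$ from these derivatives, uses truncation arguments to establish differentiability and the continuity in $\xi$ of this operator and of its adjoint, and then integrates along segments.

Other results on differentiability in the initial datum are due to Chassagneux, Crisan \& Delarue \cite{CCD} and to Ren \& Wang \cite[Proposition 3.2]{RW}. The latter obtain directional derivatives without decoupling and without Lipschitz conditions on the derivatives of the coefficients. Building on this, Huang \& Wang \cite[Lemma 2.3]{HW} treat the $L$-differentiability of $\mu_0\mapsto\phi(\mu_T)$ along transport maps, in a uniformly elliptic setting and for criteria whose $L$-derivative has bounded norm.

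We work instead with finite differences. The difference of two solutions satisfies a linear equation with no remainder, so that
\[
X^{\xi'}_T-X^\xi_T=S_T^{\xi'}(\xi'-\xi),
\]
where the operator $S_T^{\xi'}$ is given by a Neumann series. This series depends on $\xi'$ only through the sum of a multiplication operator and an integral operator, both with bounded coefficients. The adjoint of such a sum has the same form. One dominated convergence argument therefore shows that both $S_T^{\xi'}$ and its adjoint converge strongly as $\xi'\to\xi$. The first limit constructs $D_\xi X^\xi_T$, and the second gives the uniformity in the direction. No decoupled flow, truncation, higher moment or backward equation is needed. From stochastic analysis we use only It\^o's isometry and the well-posedness of the equation, which is already needed to state the problem. We obtain \cite[Theorem 3.8]{FFGT} in full, under weaker assumptions. The uniform continuity in $\xi$ of the derivative, an intermediate result of \cite{FFGT}, is neither used nor reproved.

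The ingredients have a history. Exact linearization of a difference of solutions is classical for ordinary differential equations, see Hartman \cite[Chapter V]{Har}, and viewing a derivative as the value of a continuous slope goes back to Carath\'eodory, see Kuhn \cite{Kuhn}. Transposing an equation linearized along a segment is the idea behind the averaged adjoint method in shape optimization, see Sturm \cite{Sturm} and Delfour \& Sturm \cite{DS}. The last step, from a first order expansion to the sensitivity, is that of \cite{BDOW,FFGT}. Our contribution is to combine these ideas into a direct proof.

Section \ref{sec:framework} fixes the setting. Section \ref{sec:main} states the results and derives the sensitivity formula from the properties of the operators $S_t^{\xi'}$, which are established in Section \ref{sec:diff}. Section \ref{sec:example} checks the formula on a systemic risk model.

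\section{The framework}\label{sec:framework}

\subsection{Notations}
Fix $T>0$ and a filtered probability space $(\Omega,\F,(\F_t)_{t\in[0,T]},\P)$ satisfying the usual conditions, with an $m$-dimensional $(\F_t)$-Brownian motion $B$. We take $\F_0$ atomless, which is equivalent to asking that every law on $\R^d$ be the law $\P_\xi$ of an $\F_0$-measurable variable $\xi$. This is implicit in \cite{FFGT}, where the initial law is arbitrary. We write $L^2(\F_t):=L^2(\Omega,\F_t,\P;\R^d)$. Matrices carry the Frobenius norm $|\cdot|$, and ${}^\top$ denotes transposition.

Bounded operators $L_n$ between Hilbert spaces converge \emph{strongly} to $L$ if $L_nv\to Lv$ in norm for every $v$. For uniformly bounded operators, strong convergence is preserved by products, since
\begin{equation}\label{eq:product}
(L_nM_n-LM)v=L_n(M_n-M)v+(L_n-L)Mv .
\end{equation}

We say that $Y_n\to Y$ \emph{fast} if $\sum_n\|Y_n-Y\|_{L^2}^2<\infty$. Then $\sum_n|Y_n-Y|^2$ is integrable, so $Y_n\to Y$ a.s.\ and $\sup_n|Y_n-Y|$ is square integrable. Every convergent sequence in $L^2$ has a fast subsequence. Hence a limit as $Y'\to Y$ in $L^2$ need only be checked along fast sequences.

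\subsection{The Wasserstein space}
Let $\PP$ be the set of probability measures on $\R^d$ with finite second moment, with the distance
\[
\W(\mu,\nu):=\min_\pi\Big(\int|x-y|^2\,\pi(dx,dy)\Big)^{1/2},
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. The closed ball with center $\mu$ and radius $r$ is $B^2_r(\mu)$. The following standard fact lets us keep the reference initial datum fixed.

\begin{lemma}\label{lem:coupling}
For $\xi\in L^2(\F_0)$, $\nu\in\PP$ and $\varepsilon>0$, there is $\xi'\in L^2(\F_0)$ with law $\nu$ such that $\|\xi'-\xi\|_{L^2}\le\W(\P_\xi,\nu)+\varepsilon$.
\end{lemma}

\begin{proof}
Take $\bar\xi\in L^2(\F_0)$ with finitely many values $x_i$, of probabilities $p_i>0$, such that $\|\bar\xi-\xi\|_{L^2}\le\varepsilon/2$. Let $\sum_ip_i\,\delta_{x_i}\otimes\nu_i$ be an optimal coupling of $\P_{\bar\xi}$ and $\nu$. As $\F_0$ is atomless, we can define $\xi'$ on each event $\{\bar\xi=x_i\}$ with conditional law $\nu_i$. Then $\xi'$ has law $\nu$, and $\|\xi'-\bar\xi\|_{L^2}=\W(\P_{\bar\xi},\nu)\le\W(\P_\xi,\nu)+\varepsilon/2$.
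\end{proof}

\subsection{Derivatives with respect to the measure}
For $\nu,\nu'\in\PP$ and random variables $Y,Y'$, set
\[
\nu^\theta:=(1-\theta)\nu+\theta\nu',\qquad Y^\lambda:=(1-\lambda)Y+\lambda Y',\qquad \theta,\lambda\in[0,1].
\]
A \emph{linear functional derivative} of $f\colon\PP\to\R$ is a jointly continuous function $\delta_\mu f(\mu,x)$, of at most quadratic growth in $x$ locally uniformly in $\mu$, such that
\[
f(\nu')-f(\nu)=\int_0^1\!\!\int\delta_\mu f(\nu^\theta,x)\,(\nu'-\nu)(dx)\,d\theta,\qquad\nu,\nu'\in\PP.
\]
We write $f\in C^1(\PP)$ if, in addition, the \emph{$L$-derivative} $\partial_x\delta_\mu f$ exists and is jointly continuous. Matrix valued maps are treated entrywise.

Let $Y,Y'$ be square integrable with laws $\nu,\nu'$. The inner integral above is then the expectation of $\delta_\mu f(\nu^\theta,Y')-\delta_\mu f(\nu^\theta,Y)$. If $f\in C^1(\PP)$ and $|\partial_x\delta_\mu f(\nu^\theta,x)|\le C(1+|x|)$ for all $\theta$ and $x$, the fundamental theorem of calculus and Fubini's theorem give
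\begin{equation}\label{eq:slope}
f(\nu')-f(\nu)=\E\Big\langle\int_{[0,1]^2}\partial_x\delta_\mu f(\nu^\theta,Y^\lambda)\,d\theta\,d\lambda,\;Y'-Y\Big\rangle .
\end{equation}
Also, the coupling $(1-\theta)\P_{(Y,Y)}+\theta\P_{(Y',Y)}$ shows that
\begin{equation}\label{eq:mix}
\W(\nu^\theta,\nu)\le\|Y'-Y\|_{L^2},\qquad\theta\in[0,1].
\end{equation}

\subsection{The McKean--Vlasov equation}
Let $\MM:=\R^{d\times(1+m)}$ and $Z_t:=(t,B_t^\top)^\top$. With drift and diffusion coefficient collected in one map $b\colon\R^d\times\PP\to\MM$, the equation is
\begin{equation}\label{eq:sde}
X^\xi_t=\xi+\int_0^tb\big(X^\xi_s,\P_{X^\xi_s}\big)\,dZ_s,\qquad t\in[0,T].
\end{equation}
We use the standard well-posedness result, see \cite[Section 4.2, in particular Theorem 4.21]{CD}: if $b$ is Lipschitz and $\xi\in L^2(\F_0)$, then \eqref{eq:sde} has a unique continuous adapted solution with $\E\sup_t|X^\xi_t|^2<\infty$, and the law of this solution depends only on $\P_\xi$. For initial data $\xi,\xi'$ with laws $\mu_0,\mu_0'$, we write $\mu_t,\mu_t'$ for the laws of $X_t^\xi,X_t^{\xi'}$.

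\section{Sensitivity of functionals of the terminal law}\label{sec:main}

Given $\phi\colon\PP\to\R$, we study the right derivative at $r=0$ of
\[
\Phi(\mu_0,r):=\sup_{\mu_0'\in B^2_r(\mu_0)}\phi(\mu_T'),\qquad\mu_0\in\PP,\ r\ge0 .
\]

\begin{assumption}\label{ass:phi}
$\phi\in C^1(\PP)$, and for each $\mu\in\PP$ there are $\rho,C>0$ such that $|\partial_x\delta_\mu\phi(\nu,x)|\le C(1+|x|)$ for all $\nu\in B^2_\rho(\mu)$ and $x\in\R^d$.
\end{assumption}

\begin{assumption}\label{ass:b}
The map $b$ is $C^1$ in each of its two variables. The derivatives $\partial_xb(x,\mu)$ and $\partial_{\tilde x}\delta_\mu b(x,\mu,\tilde x)$, viewed as linear maps from $\R^d$ to $\MM$, are jointly continuous in their arguments and bounded by a constant $K$.
\end{assumption}

By \eqref{eq:slope}, such a map $b$ is Lipschitz, so \eqref{eq:sde} is well posed.

\begin{remark}\label{rem:assumptions}
The hypotheses of \cite[Theorem 3.8]{FFGT} imply ours. Assumption 3.5 there asks that the derivatives of $b$ be bounded and Lipschitz. Assumption 3.1 there asks, among other things, that $\phi\in C^1(\PP)$, that each $\partial_x\delta_\mu\phi(\mu,\cdot)$ be uniformly continuous, and that
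\[
|\partial_x\delta_\mu\phi(\nu,x)-\partial_x\delta_\mu\phi(\mu,x)|\le\varpi(\W(\nu,\mu))
\]
for a modulus of continuity $\varpi$. A uniformly continuous function on $\R^d$ has at most linear growth, so Assumption \ref{ass:phi} holds with any $\rho>0$ such that $\varpi\le1$ on $[0,\rho]$.
\end{remark}

We write the increments of the criterion and of the solution as a slope applied to the increment of the argument. For the criterion, the slope is continuous in norm.

\begin{lemma}\label{lem:phi}
Let Assumption \ref{ass:phi} hold and fix $Y\in L^2(\F_T)$. For $Y'$ near $Y$ in $L^2(\F_T)$, there is $G(Y')\in L^2(\F_T)$ such that
\[
\phi(\P_{Y'})-\phi(\P_Y)=\langle G(Y'),Y'-Y\rangle_{L^2},
\]
and $G(Y')\to\partial_x\delta_\mu\phi(\P_Y,Y)$ in $L^2$ as $Y'\to Y$.
\end{lemma}

\begin{proof}
Take $\rho,C$ from Assumption \ref{ass:phi} at $\P_Y$. If $\|Y'-Y\|_{L^2}\le\rho$, then \eqref{eq:slope} applies to $\phi$ by \eqref{eq:mix}; let $G(Y')$ be the integral over $[0,1]^2$ in that formula. Along a fast sequence $Y_n\to Y$ in this ball, its integrand converges a.s.\ to $\partial_x\delta_\mu\phi(\P_Y,Y)$, by \eqref{eq:mix} and continuity. It is bounded by the square integrable variable $C(1+|Y|+\sup_n|Y_n-Y|)$, so dominated convergence applies.
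\end{proof}

For the solution, the slope is an operator, which converges strongly together with its adjoint.

\begin{theorem}\label{th:slope}
Let Assumption \ref{ass:b} hold and fix $\xi\in L^2(\F_0)$. For $t\in[0,T]$ and $\xi'\in L^2(\F_0)$, there are linear operators $S^{\xi'}_t\colon L^2(\F_0)\to L^2(\F_t)$, with norms bounded by a constant $C_0$ depending only on $K$ and $T$, such that:
\begin{enumerate}
\item[\rm(i)] $X^{\xi'}_t-X^\xi_t=S^{\xi'}_t(\xi'-\xi)$;
\item[\rm(ii)] $S^{\xi'}_t\to S^\xi_t$ and $(S^{\xi'}_t)^*\to(S^\xi_t)^*$ strongly as $\xi'\to\xi$ in $L^2$.
\end{enumerate}
In particular, $\xi'\mapsto X^{\xi'}_t$ is Gateaux differentiable at $\xi$, with derivative $D_\xi X^\xi_t=S^\xi_t$.
\end{theorem}

The proof is given in Section \ref{sec:diff}. We now come to the main result, which contains \cite[Theorem 3.8]{FFGT} by Remark \ref{rem:assumptions}.

\begin{theorem}\label{th:main}
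Let Assumptions \ref{ass:phi} and \ref{ass:b} hold, let $\mu_0\in\PP$, and let $\xi\in L^2(\F_0)$ be any variable with law $\mu_0$. Then $r\mapsto\Phi(\mu_0,r)$ is finite near $0$ and differentiable at $0$, with
\[
\frac{\partial\Phi}{\partial r}(\mu_0,0)=\big\|(D_\xi X^\xi_T)^*\,\partial_x\delta_\mu\phi(\mu_T,X^\xi_T)\big\|_{L^2}.
\]
\end{theorem}

\begin{proof}
Set $g:=\partial_x\delta_\mu\phi(\mu_T,X^\xi_T)\in L^2(\F_T)$ and $\zeta:=(S^\xi_T)^*g\in L^2(\F_0)$.
\smallskip

\noindent\emph{Step 1: a uniform expansion.} Apply Lemma \ref{lem:phi} with $Y=X^\xi_T$. By Theorem \ref{th:slope}(i), $X^{\xi'}_T\to Y$ in $L^2$ as $\xi'\to\xi$. Thus $g':=G(X^{\xi'}_T)$ is defined for $\xi'$ near $\xi$ and tends to $g$, and
\[
\phi(\mu_T')-\phi(\mu_T)=\big\langle g',S^{\xi'}_T(\xi'-\xi)\big\rangle_{L^2}=\big\langle(S^{\xi'}_T)^*g',\xi'-\xi\big\rangle_{L^2}.
\]
By Theorem \ref{th:slope}(ii),
\[
\big\|(S^{\xi'}_T)^*g'-\zeta\big\|_{L^2}\le C_0\|g'-g\|_{L^2}+\big\|(S^{\xi'}_T)^*g-(S^\xi_T)^*g\big\|_{L^2}\longrightarrow0 .
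\]
Therefore
\begin{equation}\label{eq:frechet}
\phi(\mu_T')-\phi(\mu_T)=\langle\zeta,\xi'-\xi\rangle_{L^2}+o\big(\|\xi'-\xi\|_{L^2}\big).
\end{equation}

\noindent\emph{Step 2: the supremum.} Let $r>0$. By Lemma \ref{lem:coupling}, every $\mu_0'\in B^2_r(\mu_0)$ is the law of some $\xi'$ with $\|\xi'-\xi\|_{L^2}\le r+r^2$. So \eqref{eq:frechet} and the Cauchy--Schwarz inequality give
\[
\Phi(\mu_0,r)-\Phi(\mu_0,0)\le r\|\zeta\|_{L^2}+o(r).
\]
Conversely, take a unit vector $e\in L^2(\F_0)$ with $\langle\zeta,e\rangle_{L^2}=\|\zeta\|_{L^2}$; any unit vector will do if $\zeta=0$. The law of $\xi'=\xi+re$ lies in $B^2_r(\mu_0)$, so \eqref{eq:frechet} gives the reverse inequality.
\end{proof}

\begin{remark}
The convergence of the adjoints is what makes \eqref{eq:frechet} uniform in the direction. Lipschitz continuity and Gateaux differentiability alone would not suffice for Step 2. Indeed, for an orthonormal sequence $(e_n)$ in a Hilbert space, the $1$-Lipschitz function $\eta\mapsto\sup_n(\langle\eta,e_n\rangle-1/n)^+$ has Gateaux derivative $0$ at the origin, yet its supremum over $\{\|\eta\|\le r\}$ is $r$.
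\end{remark}

\section{Dependence of the solution on the initial datum}\label{sec:diff}

For $E=\R^d$ or $E=\MM$, let $\HH(E)$ be the Hilbert space of progressively measurable $E$-valued processes with $\|V\|_{\HH}^2:=\int_0^T\|V_t\|_{L^2}^2\,dt<\infty$. Let $\iota\colon L^2(\F_0)\to\HH(\R^d)$ send $\eta$ to the process constantly equal to $\eta$. For $u\in\HH(\MM)$, set $J_tu:=\int_0^tu_s\,dZ_s$ and $Ju:=(J_tu)_{t\in[0,T]}$. By the Cauchy--Schwarz inequality and It\^o's isometry,
\begin{equation}\label{eq:ito}
\|J_tu\|_{L^2}^2\le(1+T)\int_0^t\|u_s\|_{L^2}^2\,ds .
\end{equation}
Thus $\iota$, $J_t\colon\HH(\MM)\to L^2(\F_t)$ and $J\colon\HH(\MM)\to\HH(\R^d)$ are bounded operators.

\begin{proof}[Proof of Theorem \ref{th:slope}]
\emph{Step 1: an exact linear equation.} Write $X:=X^\xi$, $X':=X^{\xi'}$ and $\Delta:=X'-X$. Let $X_t^\lambda$ and $\mu_t^\theta$ interpolate between $X_t,X_t'$ and between $\mu_t,\mu_t'$, as in Section \ref{sec:framework}. Define
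\begin{align*}
\alpha^{\xi'}_t(\omega)&:=\int_0^1\partial_xb\big(X^\lambda_t(\omega),\mu_t'\big)\,d\lambda,\\
\beta^{\xi'}_t(\omega,\tilde\omega)&:=\int_{[0,1]^2}\partial_{\tilde x}\delta_\mu b\big(X_t(\omega),\mu^\theta_t,X^\lambda_t(\tilde\omega)\big)\,d\theta\,d\lambda .
\end{align*}
Both are bounded by $K$. They define a bounded operator $A_{\xi'}\colon\HH(\R^d)\to\HH(\MM)$, whose adjoint is computed by Fubini's theorem:
\begin{align}
(A_{\xi'}V)_t(\omega)&:=\alpha^{\xi'}_t(\omega)V_t(\omega)+\int_\Omega\beta^{\xi'}_t(\omega,\tilde\omega)V_t(\tilde\omega)\,\P(d\tilde\omega),\label{eq:A}\\
(A_{\xi'}^*u)_t(\omega)&\phantom{:}=\alpha^{\xi'}_t(\omega)^\top u_t(\omega)+\int_\Omega\beta^{\xi'}_t(\tilde\omega,\omega)^\top u_t(\tilde\omega)\,\P(d\tilde\omega).\label{eq:Astar}
\end{align}
The two integrals are Borel functions of $(t,X_t(\omega),X_t'(\omega))$, so both formulas give progressively measurable processes. Now split
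\[
b(X_t',\mu_t')-b(X_t,\mu_t)=\big[b(X_t',\mu_t')-b(X_t,\mu_t')\big]+\big[b(X_t,\mu_t')-b(X_t,\mu_t)\big].
\]
The first bracket equals $\alpha_t^{\xi'}\Delta_t$. By \eqref{eq:slope}, applied for fixed $\omega$ to $f=b(X_t(\omega),\cdot)$, the second equals the integral in \eqref{eq:A} with $V=\Delta$. Subtracting the equations for $X'$ and $X$ thus yields
\begin{equation}\label{eq:linear}
\Delta_t=\xi'-\xi+J_tA_{\xi'}\Delta,\qquad t\in[0,T].
\end{equation}

\noindent\emph{Step 2: its solution.} We have $\|(A_{\xi'}V)_s\|_{L^2}\le2K\|V_s\|_{L^2}$. With $c:=4K^2(1+T)$, \eqref{eq:ito} gives $\|J_tA_{\xi'}V\|_{L^2}^2\le c\int_0^t\|V_s\|_{L^2}^2\,ds$, and by induction
\[
\int_0^t\big\|\big((JA_{\xi'})^kV\big)_s\big\|_{L^2}^2\,ds\le\frac{(ct)^k}{k!}\,\|V\|_{\HH}^2,\qquad k\ge0,\ t\in[0,T].
\]
Hence $\|(JA_{\xi'})^k\|\le\sqrt{(cT)^k/k!}$, which is summable in $k$, and $I-JA_{\xi'}$ has inverse $\sum_{k\ge0}(JA_{\xi'})^k$. Set
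\begin{equation}\label{eq:S}
S^{\xi'}_t\eta:=\eta+\sum_{k\ge0}J_tA_{\xi'}(JA_{\xi'})^k\iota\,\eta,\qquad\eta\in L^2(\F_0).
\end{equation}
The series converges in operator norm, uniformly in $\xi'$, and $\|S_t^{\xi'}\|\le C_0$ with $C_0$ depending only on $K$ and $T$. By \eqref{eq:linear}, $\Delta=(I-JA_{\xi'})^{-1}\iota(\xi'-\xi)$. Substituting this into the right side of \eqref{eq:linear} proves (i).
\smallskip

\noindent\emph{Step 3: passage to the limit.} Let $\xi_n\to\xi$ fast. By (i), $X^{\xi_n}_t\to X_t$ fast, and hence a.s., for each $t$. By \eqref{eq:mix} and the continuity and boundedness of the derivatives of $b$, the differences $\bar\alpha^n:=\alpha^{\xi_n}-\alpha^\xi$ and $\bar\beta^n:=\beta^{\xi_n}-\beta^\xi$ tend to $0$ almost everywhere for $dt\otimes\P\otimes\P$. They are bounded by $2K$. For fixed $V\in\HH(\R^d)$, Jensen's inequality and dominated convergence give
\begin{multline*}
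\|(A_{\xi_n}-A_\xi)V\|_{\HH}^2\\
\le2\int_0^T\!\!\int_{\Omega^2}\Big(|\bar\alpha^n_t(\omega)|^2|V_t(\omega)|^2+|\bar\beta^n_t(\omega,\tilde\omega)|^2|V_t(\tilde\omega)|^2\Big)\,\P(d\omega)\,\P(d\tilde\omega)\,dt\longrightarrow0 .
\end{multline*}
By \eqref{eq:Astar}, the same bound holds for $\|(A_{\xi_n}^*-A_\xi^*)u\|_{\HH}^2$, with $u$ in place of $V$ and the arguments of $\bar\beta^n_t$ exchanged. So $A_{\xi_n}\to A_\xi$ and $A_{\xi_n}^*\to A_\xi^*$ strongly.

By \eqref{eq:product}, each term $J_tA_{\xi_n}(JA_{\xi_n})^k\iota$ of \eqref{eq:S}, and its adjoint $\iota^*(A_{\xi_n}^*J^*)^kA_{\xi_n}^*J_t^*$, converge strongly to the corresponding operators at $\xi$. The tails of both series are small in operator norm uniformly in $n$, and (ii) follows. Finally, for $\eta\in L^2(\F_0)$, (i) and (ii) give
\[
\frac{X^{\xi+r\eta}_t-X^\xi_t}{r}=S^{\xi+r\eta}_t\eta\longrightarrow S^\xi_t\eta\quad\text{in $L^2$ as $r\to0$}.\qedhere
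\]
\end{proof}

\begin{remark}
Take $\xi'=\xi$ in Step 2. Then $V_t:=D_\xi X^\xi_t\eta$ is the unique solution in $\HH(\R^d)$ of $V=\iota\eta+JA_\xi V$, that is,
\begin{equation}\label{eq:tangent}
V_t=\eta+\int_0^t\Big(\partial_xb(X_s,\mu_s)V_s+\tilde\E\big[\partial_{\tilde x}\delta_\mu b(X_s,\mu_s,\tilde X_s)\tilde V_s\big]\Big)\,dZ_s,
\end{equation}
where $\tilde\E$ integrates an independent copy $(\tilde X,\tilde V)$ of $(X,V)$. This is the equation for the gradient process in \cite[Section 4.2]{FFGT} and \cite[Proposition 3.2]{RW}.
\end{remark}

\section{Sensitivity in a systemic risk model}\label{sec:example}

The application in \cite[Section 5]{FFGT} is the following variant of the interbank model of Carmona, Fouque \& Sun \cite{CFS}. The log-monetary reserve of a representative bank solves
\[
dX_t=a\big(\E[X_t]-X_t\big)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=\xi,
\]
with $d=m=1$ and $a>0$, and $\phi(\mu)$ is the variance of $\mu$. Assumption \ref{ass:b} holds as soon as $\sigma$ has a bounded continuous derivative. Assumption \ref{ass:phi} holds because $\partial_x\delta_\mu\phi(\mu,x)=2x-2\int y\,\mu(dy)$. Since $\E[X_T^\xi]=\E[\xi]$, Theorem \ref{th:main} gives
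\[
\frac{\partial\Phi}{\partial r}(\mu_0,0)=2\,\big\|(D_\xi X^\xi_T)^*\big(X^\xi_T-\E[\xi]\big)\big\|_{L^2}.
\]
This is the formula of \cite{FFGT}, without the Lipschitz condition on $\sigma'$.

For constant $\sigma$ it can be checked directly. Equation \eqref{eq:tangent} gives $D_\xi X^\xi_T\eta=e^{-aT}\eta+(1-e^{-aT})\E[\eta]$, so
\[
(D_\xi X^\xi_T)^*Y=e^{-aT}\E[Y\,|\,\F_0]+(1-e^{-aT})\E[Y].
\]
As $\E[X^\xi_T\,|\,\F_0]-\E[\xi]=e^{-aT}(\xi-\E[\xi])$, the sensitivity is $2e^{-2aT}s_0$, where $s_0$ is the standard deviation of $\mu_0$. On the other hand, the largest standard deviation in $B^2_r(\mu_0)$ is $s_0+r$, and therefore
\[
\Phi(\mu_0,r)=e^{-2aT}(s_0+r)^2+\frac{\sigma^2}{2a}\big(1-e^{-2aT}\big),
\]
which has the same derivative at $r=0$.

\begin{thebibliography}{99}

\bibitem{BDOW} D. Bartl, S. Drapeau, J. Ob{\l}\'oj and J. Wiesel, \emph{Sensitivity analysis of Wasserstein distributionally robust optimization problems}, Proc. R. Soc. A \textbf{477} (2021), 20210176.

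\bibitem{BW} D. Bartl and J. Wiesel, \emph{Sensitivity of multiperiod optimization problems with respect to the adapted Wasserstein distance}, SIAM J. Financial Math. \textbf{14} (2023), 704--720.

\bibitem{BM} J. Blanchet and K. Murthy, \emph{Quantifying distributional model risk via optimal transport}, Math. Oper. Res. \textbf{44} (2019), 565--600.

\bibitem{BLPR} R. Buckdahn, J. Li, S. Peng and C. Rainer, \emph{Mean-field stochastic differential equations and associated PDEs}, Ann. Probab. \textbf{45} (2017), 824--878.

\bibitem{CD} R. Carmona and F. Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I}, Springer, 2018.

\bibitem{CFS} R. Carmona, J.-P. Fouque and L.-H. Sun, \emph{Mean field games and systemic risk}, Commun. Math. Sci. \textbf{13} (2015), 911--933.

\bibitem{CCD} J.-F. Chassagneux, D. Crisan and F. Delarue, \emph{A probabilistic approach to classical solutions of the master equation for large population equilibria}, Mem. Amer. Math. Soc. \textbf{280} (2022).

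\bibitem{FFGT} F. de Feo, S. Federico, F. Gozzi and N. Touzi, \emph{Sensitivity of functionals of McKean-Vlasov SDE's with respect to the initial distribution}, arXiv:2412.15906.

\bibitem{DS} M. C. Delfour and K. Sturm, \emph{Parametric semidifferentiability of minimax of Lagrangians: averaged adjoint approach}, J. Convex Anal. \textbf{24} (2017), 1117--1142.

\bibitem{Har} P. Hartman, \emph{Ordinary Differential Equations}, Wiley, 1964.

\bibitem{HW} X. Huang and F.-Y. Wang, \emph{Derivative estimates on distributions of McKean-Vlasov SDEs}, arXiv:2006.16731.

\bibitem{Kuhn} S. Kuhn, \emph{The derivative \`a la Carath\'eodory}, Amer. Math. Monthly \textbf{98} (1991), 40--44.

\bibitem{EK} P. Mohajerin Esfahani and D. Kuhn, \emph{Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations}, Math. Program. \textbf{171} (2018), 115--166.

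\bibitem{RW} P. Ren and F.-Y. Wang, \emph{Bismut formula for Lions derivative of distribution dependent SDEs and applications}, J. Differential Equations \textbf{267} (2019), 4745--4777.

\bibitem{Sau} N. Sauldubois, \emph{Higher-order sensitivity analysis of Wasserstein and adapted Wasserstein distributionally robust optimization problems}, arXiv:2609.25345.

\bibitem{Sturm} K. Sturm, \emph{Minimax Lagrangian approach to the differentiability of nonlinear PDE constrained shape functions without saddle point assumption}, SIAM J. Control Optim. \textbf{53} (2015), 2017--2039.

\end{thebibliography}

\end{document}
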